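# The delta rule in arbitrary order: a logarithmic threshold for learning nearly orthogonal patterns

Claude

*Autonomous unpublished manuscript*

**Abstract** A recurrent network trained by the delta rule learns $p$ orthogonal vectors at a speed that does not depend on their order of presentation (Makarov et al. 2008). We determine, up to a constant factor, how much orthogonality such a guarantee requires. Let $\eta<1$ bound the spectral distance between the identity and the Gram matrix of the normalized vectors. Time is counted in rounds, i.e., stretches of training in which every vector appears at least once. If $\eta\ln p\to0$, the contraction per round guaranteed for orthogonal vectors holds asymptotically for every order and every admissible learning rate. For unit vectors, a fixed learning rate and $p\to\infty$, the worst-case number of rounds needed to halve the error stays bounded if $\eta\ln p\le 1/3$, and grows faster than any power of $p$ if $\eta\ln p\ge13$. For $\eta\le1/5$ and rounds of at most $\ell$ presentations, the logarithm of this number is $\min\{\Theta(\eta)\ln\ell,\ \Theta(p)e^{-\Theta(1/\eta)}\}$, up to an additive constant that depends on the learning rate.

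**Keywords** Recurrent neural network · Delta rule · Kaczmarz method · Order of presentation · Learning time

## 1 Introduction

A memory that learns from its environment does not choose the order of its stimuli. Some items return many times before others are seen once, and every new adjustment of the couplings may disturb what has been stored. It is therefore of interest to know which sets of stimuli are learnt quickly whatever the order.

Makarov et al. (2008) studied this question for recurrent neural networks (RNNs) trained by the delta rule. Their Theorem 1 treats $p$ orthogonal vectors presented in an arbitrary sequence. It gives the admissible learning rates and the limit coupling matrix, and its proof gives a speed that depends only on how often each vector has been shown. For nonorthogonal vectors their Theorem 2 identifies the limit, provided that it exists, and gives no speed.

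The delta rule is a relaxed form of the method of Kaczmarz (1937). Its convergence in arbitrary order follows from Amemiya and Ando (1965). Its speed is well understood for random orders (Strohmer and Vershynin 2009; Dereziński and Dong 2026) and for the cyclic order. In the cyclic order, well-conditioned vectors need $O(\ln^2p)$ sweeps to halve the error (Oswald 1994; Oswald and Zhou 2015), and Yu and Diakonikolas (2026) have recently obtained tight bounds.

Less is known when repetitions are unrestricted. The estimates for arbitrary products of projections (Bauschke 1995; Pustylnik et al. 2012; Oppenheim 2018) involve constants or angle conditions that deteriorate as $p$ grows. The criterion of Chazan and Miranker (1969) requires the entrywise absolute value of $G-I$, where $G$ is the normalized Gram matrix, to have spectral radius below one. In terms of the spectral norm, this is ensured by $\|G-I\|<p^{-1/2}$. In the opposite direction, the known badly behaved products of projections are built from almost coincident subspaces (Kopecká and Paszkiewicz 2017), and so do not apply to nearly orthogonal vectors.

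Here we show that the critical size of $\|G-I\|$ is of order $1/\ln p$. Below it, the conclusion of the orthogonal theorem persists for all orders. Above it, some training sets and orders require superpolynomially many rounds, although the cyclic order learns the same sets in polylogarithmically many. We also determine how the delay depends on the length of a round. To our knowledge, both the upper and the lower bounds are new.

## 2 Learning rule, rounds, and distance from orthogonality

Let $a_1,\dots,a_p\in\mathbb R^n$ be nonzero training vectors with targets $b_1,\dots,b_p\in\mathbb R^n$. At time $t$ the pair with index $i=i(t)$ is presented, and the coupling matrix is updated by

$$W(t+1)=W(t)+\varepsilon\,\bigl(b_i-W(t)a_i\bigr)a_i^{\mathrm T}.\tag{1}$$

The static situations of Makarov et al. (2008) correspond to $b_i=a_i$. Their dynamic situations correspond to $b_i=a_{i+1}$, with $a_{p+1}=a_1$. We keep their whole range of learning rates and write

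$$\omega_i=\varepsilon\|a_i\|^2\in(0,2),\qquad \beta=\min_i\omega_i(2-\omega_i)\in(0,1].\tag{2}$$

Matrix norms are spectral norms. Put $\hat a_i=a_i/\|a_i\|$ and $G=(\langle\hat a_i,\hat a_j\rangle)$. In place of orthogonality we assume

$$\|G-I\|\le\eta<1.\tag{3}$$

The training vectors are then linearly independent. Let $X$ be their span, $A=(a_1,\dots,a_p)$, $B=(b_1,\dots,b_p)$, $A^+=(A^{\mathrm T}A)^{-1}A^{\mathrm T}$, and

$$W_\infty=W(0)(I-AA^+)+BA^+.\tag{4}$$

We have $W_\infty a_i=b_i$. Hence rule (1) multiplies $(W(t)-W_\infty)^{\mathrm T}$, whose columns lie in $X$, on the left by

$$R_i=I-\omega_i\hat a_i\hat a_i^{\mathrm T},\qquad\text{where}\quad \|x\|^2-\|R_ix\|^2=\omega_i(2-\omega_i)\langle\hat a_i,x\rangle^2.\tag{5}$$

A *word* $w$ is a finite sequence of indices, and $|w|$ is its length. We denote by $T_w$ the corresponding product of the matrices $R_i$, and by

$$\Delta_w(x)=\|x\|^2-\|T_wx\|^2$$

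its *loss* at $x$. A *round* is a word that contains every index at least once. The order and the number of repetitions within a round are arbitrary.

## 3 Convergence of the training procedure in arbitrary order

### 3.1 Training by nearly orthogonal vectors

We begin with the guarantees.

**Theorem 1** *Let an RNN be trained by rule (1) under conditions (2) and (3), and put $\gamma=2\eta/(1-\eta)$. If the first $t$ presentations contain $k$ disjoint rounds, then for every $W(0)$*

$$\|W(t)-W_\infty\|^2\le\left(1-\frac{\beta(1-\eta)}{K^2}\right)^k\|W(0)-W_\infty\|^2,\tag{6}$$

*where $K$ may be chosen in any of the following ways:*

*(i) $K=\bigl(1-\gamma\log_2(2p)\bigr)^{-1}$, if $\gamma\log_2(2p)<1$;*

*(ii) $K=(1+\gamma)^{\lceil\log_2\ell\rceil}$, if each of the $k$ rounds has length at most $\ell$;*

*(iii) $\log_2K=2+4p\,2^{-1/(5\eta)}$, if $0<\eta\le1/5$.*

Appendix A contains the proof. It applies the dyadic decomposition of Rademacher and Menshov (see Kashin and Saakyan 1989) to the first presentation of each vector. This bounds the optimal constant in terms of itself.

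For $\eta=0$ the factor in (6) is $1-\beta=\max_i(1-\varepsilon\|a_i\|^2)^2$, the exact worst-case contraction of a round of orthogonal vectors. Thus Theorem 1 contains Theorems 1 and 5 of Makarov et al. (2008). By (i), the same factor is approached whenever $\eta\ln(2p)\to0$, however long and unbalanced the rounds are. Bound (ii) does not involve $p$, and (iii) does not involve the length of the rounds.

### 3.2 Example of training by random patterns

Let $a_1,\dots,a_p$ be independent and uniformly distributed in $\{-1,1\}^n$, with $2\le p\le n$. With probability at least $1-2e^{-p}$ we have $\|G-I\|\le C\sqrt{p/n}$, where $C$ is an absolute constant (Vershynin 2018, Theorem 4.6.1).

Suppose that $p\le cn/\ln^2n$ with a sufficiently small absolute constant $c$. On the above event, $\gamma\log_2(2p)\le1/5$. Then (i) shows that, for any $0<\varepsilon<2/n$, every round multiplies the squared error by at most $1-\beta/2$. This holds for all orders simultaneously, including those chosen with knowledge of the patterns. By comparison, the off-diagonal entries of $G$ have typical size $n^{-1/2}$, so the Chazan–Miranker criterion reaches only $p$ of order $\sqrt n$.

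## 4 Slow orders of presentation

### 4.1 Nearly orthogonal vectors that are learnt slowly

The logarithm in (i), the power of $\ell$ in (ii) and the exponential in (iii) are all necessary. One family of examples shows this.

**Theorem 2** *Let $0<\varepsilon<2$, $\beta=\varepsilon(2-\varepsilon)$ and $0<\eta\le1/5$. Let $m\ge2$ be a power of two and $L\ge1$ an integer, and suppose that*

$$N=\left(\frac{\eta\ln m}{2\pi}\right)^{2L}>16.$$

*Then there are at most $(2L+1)m^2$ unit vectors satisfying (3), and a periodic sequence of rounds of length at most $\lceil4m^3(4m)^L/\beta\rceil$, with the following property. For static learning from $W(0)=0$, at the end of the $k$th round*

$$\|W(t)-W_\infty\|^2\ge\left(1-\frac{16}{N}\right)^k\|W(0)-W_\infty\|^2,\qquad k=1,2,\dots\tag{7}$$

The proof, in Appendix B, has two ingredients. The first is a layered arrangement of pairs of vectors, in which a small motion of the lowest layer is amplified from layer to layer. The pairs act as absolute-value relations, much as in the folding construction of Ben-Tal and Nemirovski (2001). The logarithmic gain comes from a Hilbert-type matrix, as in Menshov's example (Kashin and Saakyan 1989) and in Oswald (1994).

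The second ingredient passes from this continuous motion to an actual training sequence. It compares squared displacement with loss, as in Sakai (1995). The idea of controlling that ratio by a function whose Lipschitz gradient is tangent to the subspaces is due to Kirchheim et al. (2009, 2011). We use it in the converse direction.

### 4.2 Worst-case learning time

Fix $0<\varepsilon<2$ and put $\beta=\varepsilon(2-\varepsilon)$. Define

$$\tau(p,\eta,\ell)=\sup\frac1{1-\|T_w|_X\|^2}.\tag{8}$$

The supremum is taken over all sets of at most $p$ unit vectors satisfying (3), in any dimension, and all their rounds $w$ with $|w|\le\ell$. The value $\ell=\infty$ is allowed.

Alternating a round with its reversal gives, after $k$ rounds, a product of norm $\|T_w|_X\|^k$ on $X$. Hence $\tau$ is, up to absolute factors, the worst-case number of rounds needed to halve the error.

**Theorem 3** *For $0<\eta\le1/5$ and all $p,\ell\ge1$,*

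$$\log_4\tau\ge\min\left\{\frac{\eta}{13}\ln(\beta\ell),\ p\,e^{-26/\eta}\right\}-6,\tag{9}$$

$$\log_4\tau\le\min\left\{6\eta\ln\ell,\ 4p\,e^{-1/(8\eta)}\right\}+3+\log_4\frac1\beta.\tag{10}$$

*Moreover, let $\eta=C/\ln p$ with $C>0$ fixed, and let $p\to\infty$.*

*(a) If $C<\frac12\ln2$, then $\tau(p,\eta,\infty)$ remains bounded.*

*(b) If $C>4\pi$, then $\tau(p,\eta,\infty)\ge\exp\bigl(p^{1-4\pi/C-o(1)}\bigr)$.*

The deduction from Theorems 1 and 2 is carried out in Appendix C.

Near the threshold, changing $\eta$ by a constant factor thus turns a bounded learning time into a stretched exponential one. For any fixed $\eta\in(0,1/5]$, however small, the worst-case time with unrestricted rounds is exponential in $p$.

## 5 Discussion

Exact orthogonality is not needed for fast learning in every order. A spectral deviation of a small multiple of $1/\ln p$ suffices, and this is best possible up to the constant. In particular, a network of $n$ units learns on the order of $n/\ln^2n$ random patterns with a speed per round that no order of presentation can spoil. Above the threshold, the useful quantity to control is the length $\ell$ of a round, since the number of rounds then grows by at most a factor $O(\ell^{O(\eta)})$.

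Some questions remain. We have located the threshold for $\eta\ln p$ only between $\frac12\ln2$ and $4\pi$. The training vectors in Theorem 2 come from an explicit family, but the slow order is obtained by an existence argument. That family has more than $e^{4\pi/\eta}$ members, so the examples limit what can be guaranteed in general and do not describe small networks. Finally, condition (3) excludes linearly dependent training sets.

## Appendix A: Proof of Theorem 1

Fix a round, and call any block of consecutive steps in it a *segment*. There are finitely many segments. For a segment $w$, let $J_w$ be the set of its indices. Let $K(w)$ be the least nonnegative constant such that

$$\Bigl(\sum_{i\in J_w}\langle\hat a_i,x\rangle^2\Bigr)^{1/2}\le K(w)\sqrt{\Delta_w(x)/\beta}\qquad\text{for all }x.\tag{11}$$

This constant is finite. Indeed, the sum on the left and $\Delta_w$ are positive semidefinite quadratic forms. If $\Delta_w(x)=0$, then by (5) no step moves $x$, so the sum vanishes as well.

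For the whole round and $x\in X$, the sum in (11) is at least $(1-\eta)\|x\|^2$. Therefore

$$\|T_wx\|^2\le\left(1-\frac{\beta(1-\eta)}{K(w)^2}\right)\|x\|^2.$$

Steps outside the rounds do not increase the error. It thus suffices to show that $K(w)\le K$ in each of the three cases.

**Displacement along a segment.** Write $T_wx-x=\sum_i\mu_i\hat a_i$, with $\mu$ supported on $J_w$. Let $P$ be the orthogonal projector onto the span of $\{\hat a_i:i\in J_w\}$. Since $T_w$ is a contraction that fixes $x-Px$, we have $\|T_wx-x\|\le2\|Px\|$. By (3),

$$\sqrt{1-\eta}\,\|\mu\|\le\|T_wx-x\|,\qquad (1-\eta)\|Px\|^2\le\sum_{i\in J_w}\langle\hat a_i,x\rangle^2.$$

Together with (11), these inequalities give

$$\|(G-I)\mu\|\le\gamma K(w)\sqrt{\Delta_w(x)/\beta}.\tag{12}$$

**First presentations.** Fix a segment $w$ and number its steps from $0$. Write its trajectory from $x$ as $x_t=x+\sum_j\mu_j(t)\hat a_j$, and put $\Delta=\Delta_w(x)$. For an interval of steps $D=[s,t)$ let

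$$y(D)=(G-I)\bigl(\mu(t)-\mu(s)\bigr).$$

This vector is additive in $D$. Let $t_i$ be the first step with index $i$. Then $\mu_i(t_i)=0$, and hence

$$\langle\hat a_i,x\rangle=\langle\hat a_i,x_{t_i}\rangle-y_i\bigl([0,t_i)\bigr).\tag{13}$$

By (5), $\sum_{i\in J_w}\langle\hat a_i,x_{t_i}\rangle^2\le\Delta/\beta$.

Let $J'\subset J_w$. Suppose that $\mathcal D_0,\dots,\mathcal D_{h-1}$ are families of intervals with the following properties:

- The intervals in $\mathcal D_j$ are disjoint, and each is a segment whose constant in (11) is at most $\kappa_j$.
- For each $i\in J'$, the interval $[0,t_i)$ is a disjoint union of intervals $D_{ij}$, $0\le j<h$, where $D_{ij}$ is empty or belongs to $\mathcal D_j$.

The losses on disjoint intervals add up to at most $\Delta$. Hence (12) yields

$$\sum_{i\in J'}y_i(D_{ij})^2\le\sum_{D\in\mathcal D_j}\|y(D)\|^2\le\gamma^2\kappa_j^2\Delta/\beta.$$

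Applying the triangle inequality in $\mathbb R^{J'}$ to (13), we obtain

$$\Bigl(\sum_{i\in J'}\langle\hat a_i,x\rangle^2\Bigr)^{1/2}\le\Bigl(1+\gamma\sum_{j<h}\kappa_j\Bigr)\sqrt{\Delta/\beta}.\tag{14}$$

**Case (ii).** Let $\kappa_h$ be the maximum of $K(w)$ over segments of length at most $2^h$. In such a segment every $t_i$ is below $2^h$. Take $J'=J_w$, and let $\mathcal D_j$ consist of the intervals $[\nu2^j,(\nu+1)2^j)$ contained in the segment. The binary expansion of $t_i$ provides the required decomposition. So (14) gives

$$\kappa_h\le1+\gamma\sum_{j<h}\kappa_j\qquad(h\ge0).$$

By induction $\kappa_h\le(1+\gamma)^h$, which proves (ii).

**Cases (i) and (iii).** Let $K_q$ be the maximum of $K(w)$ over segments with at most $q$ distinct indices, and put $K_q=0$ for $q\le0$. Fix $h\ge1$ and set $r=2^h-1$.

Consider a segment $w$ with at most $q$ distinct indices. Let $J'$ consist of the last $r'=\min(r,|J_w|)$ indices to make their first appearance. Denote these appearances by $s_1<\dots<s_{r'}$, and put $s_0=0$. For $0\le j<h$, let $\mathcal D_j$ consist of the intervals

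$$[s_{\nu2^j},\,s_{(\nu+1)2^j}),\qquad \nu\ge0,\quad(\nu+1)2^j\le r'.$$

The binary expansions of $1,\dots,r'$ show that (14) applies, with all $\kappa_j=K_q$.

The remaining indices of $w$ are exactly those of the initial segment $[0,s_1)$. That segment has constant at most $K_{q-r}$ and loss at most $\Delta$. Adding the two contributions, we get

$$K_q\le K_{q-r}+1+\gamma hK_q.\tag{15}$$

For (i), take $h=\lfloor\log_2p\rfloor+1$. Then $r\ge p$ and $h\le\log_2(2p)$, so (15) gives the stated bound on $K_p$.

For (iii), take $h=\lfloor1/(5\eta)\rfloor\ge1$. Since $\gamma\le5\eta/2$, we have $\gamma h\le1/2$. Then (15) gives $K_q+2\le2(K_{q-r}+2)$, and so

$$K_p\le2^{1+\lceil p/r\rceil}\le2^{2+p/r}.$$

Finally, $r\ge2^{h-1}\ge2^{1/(5\eta)-2}$. This proves (iii). ∎

## Appendix B: Proof of Theorem 2

All training vectors in this appendix have unit length, so $R_i=I-\varepsilon a_ia_i^{\mathrm T}$.

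### B.1 Words and continuous paths

Consider a continuous piecewise linear path $x(s)=x(0)+\sum_i\mu_i(s)a_i$, $0\le s\le1$. Define its *work* and its *variation* by

$$E=\sum_i\int_0^1|\langle a_i,x(s)\rangle|\,|\mu_i'(s)|\,ds,\qquad V=\sum_i\int_0^1|\mu_i'(s)|\,ds.$$

Unlike the learning rule, such a path may move along $a_i$ in either direction.

**Lemma 1** *Let $\ell$ be a positive integer, and suppose that*

$$\|x-T_wx\|^2\le S\,\Delta_w(x)\qquad\text{for all }x\text{ and all words with }|w|\le\ell.\tag{16}$$

*Then every path as above satisfies*

$$\|x(1)-x(0)\|\le2\sqrt S\left(\sqrt E+\frac V{\sqrt{\beta\ell}}\right).\tag{17}$$

*Proof* Cut an arbitrary word $w$ into at most $1+|w|/\ell$ pieces of length at most $\ell$. By (16) and the Cauchy–Schwarz inequality,

$$\|x-T_wx\|^2\le S(1+|w|/\ell)\,\Delta_w(x).$$

Consequently, for any vector $v$,

$$\|T_wx+v\|^2-\|x+v\|^2=2\langle v,T_wx-x\rangle-\Delta_w(x)\le S(1+|w|/\ell)\|v\|^2.$$

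Put $\lambda=S\|v\|^2/\ell$ and

$$F(x)=\sup_w\bigl(\|T_wx+v\|^2-\lambda|w|\bigr),$$

where the empty word is included. The function $F$ is convex and satisfies

$$0\le F(x)-\|x+v\|^2\le S\|v\|^2,\qquad F(R_ix)\le F(x)+\lambda.\tag{18}$$

We use standard facts about the Moreau envelope of a finite convex function (Bauschke and Combettes 2017, Chap. 12). The minimum

$$M(x)=\min_y\bigl(F(y)+\|x-y\|^2\bigr)$$

is attained at a unique point $\Pi(x)$. The function $M$ is differentiable with $\nabla M(x)=2(x-\Pi(x))$, and the map $x\mapsto x-2\Pi(x)$ is 1-Lipschitz.

Let $\Phi(x)=M(x)-\frac12\|x\|^2-\frac12\|v\|^2$. Its gradient $x-2\Pi(x)$ is 1-Lipschitz. Since the minimum over $y$ of $\|y+v\|^2+\|x-y\|^2$ is $\frac12\|x+v\|^2$, (18) gives

$$0\le\Phi(x)-\langle v,x\rangle\le S\|v\|^2.\tag{19}$$

Suppose that $x\perp a_i$, and let $y=\Pi(x)$. Then $R_ix=x$, so by (5) and (18)

$$F(R_iy)+\|x-R_iy\|^2\le F(y)+\|x-y\|^2+\lambda-\beta\langle a_i,y\rangle^2.$$

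The minimality of $y$ forces $\beta\langle a_i,y\rangle^2\le\lambda$. Thus $|\langle a_i,\nabla\Phi\rangle|\le2\sqrt{\lambda/\beta}$ on the hyperplane orthogonal to $a_i$. By the Lipschitz property, for every $x$,

$$|\langle a_i,\nabla\Phi(x)\rangle|\le|\langle a_i,x\rangle|+2\|v\|\sqrt{S/(\beta\ell)}.$$

Integrating along the path and using (19), we find

$$\langle v,x(1)-x(0)\rangle\le S\|v\|^2+E+2\|v\|V\sqrt{S/(\beta\ell)}.$$

Take $v$ in the direction of $x(1)-x(0)$, divide by $\|v\|$, and minimize over $\|v\|>0$. This gives (17). ∎

It remains to construct a path with large displacement and small work.

### B.2 The training vectors

Define the $m\times m$ matrix

$$H_{ig}=\frac1{m\sin\bigl(\pi(i-g+\frac12)/m\bigr)},\qquad1\le i,g\le m.$$

This matrix is orthogonal. To see this, let $\phi_s\in\mathbb C^m$ have components $m^{-1/2}\exp(2\pi\sqrt{-1}\,\nu s/m)$, where $\nu=-\frac{m-1}2,\dots,\frac{m-1}2$. The inner product of $\phi_s$ and $\phi_{s'}$ is

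$$\frac{\sin\pi(s-s')}{m\sin(\pi(s-s')/m)}.$$

Hence $(\phi_g)$ and $(\phi_{i+1/2})$ are orthonormal bases, and the matrix of their inner products is $(-1)^{i-g}H_{ig}$. Removing the signs preserves orthogonality.

The entry $H_{ig}$ is positive for $g\le i$ and negative for $g>i$. All rows have the same absolute sum,

$$\Lambda=\sum_{j=0}^{m-1}\frac1{m\sin(\pi(j+\frac12)/m)}\ge\frac2\pi\sum_{j=0}^{m/2-1}\frac1{j+\frac12}\ge\frac2\pi\ln m.\tag{20}$$

Let $Q$ be a Hadamard matrix of order $m$, i.e., a matrix with entries $\pm1$ and orthogonal rows. Index the coordinates of $\mathbb R^{m^2}$ by pairs $\alpha=(g,j)$, and call $g$ the *group* of $\alpha$. Put

$$U_{(g',i),(g,j)}=H_{ig}Q_{g'j}/\sqrt m.\tag{21}$$

Up to a permutation of the rows, $U$ is the tensor product of $H$ and $Q/\sqrt m$. It is therefore orthogonal, and each of its rows has absolute sum $\sqrt m\,\Lambda$.

Take unit vectors $u_{k,\alpha}$ for $1\le k\le L$ and $v_{k,\alpha}$ for $0\le k\le L$, mutually orthogonal except for

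$$\langle u_{k,\alpha},v_{k-1,\alpha'}\rangle=\eta U_{\alpha\alpha'}.$$

Such vectors exist, because the prescribed Gram matrix is block diagonal with eigenvalues $1$ and $1\pm\eta$. We call $k$ the *layer*. The training vectors are

$$v_{0,\alpha},\qquad a^\pm_{k,\alpha}=\frac{u_{k,\alpha}\pm v_{k,\alpha}}{\sqrt2}\quad(1\le k\le L).\tag{22}$$

These are $(2L+1)m^2$ unit vectors. Their Gram matrix is orthogonally similar to the one just prescribed, so (3) holds.

### B.3 Motions that do work only in the lowest layer

Set $c_{L+1}=0$ and, going downwards,

$$\theta_k=1-\eta c_{k+1}\quad(0\le k\le L),\qquad c_k=\frac\eta{1+\theta_k}\quad(1\le k\le L).$$

By induction, $0<\theta_k\le1$ and $\eta/2\le c_k\le\eta$. Offsets $d_1,\dots,d_L\in\mathbb R^{m^2}$ will be fixed in B.4, and we put $d_{L+1}=0$.

A *state* consists of a vector $y_0\in\mathbb R^{m^2}$ and signs $\sigma_{k,\alpha}=\pm1$ for $1\le k\le L$. It determines successively

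$$z_k=d_k-c_kUy_{k-1},\qquad y_{k,\alpha}=\sigma_{k,\alpha}z_{k,\alpha}\qquad(1\le k\le L),\tag{23}$$

and then the point

$$x=x^0+\sum_{k\ge1,\,\alpha}z_{k,\alpha}u_{k,\alpha}+\sum_{k\ge0,\,\alpha}y_{k,\alpha}v_{k,\alpha}.\tag{24}$$

Here $x^0$ is a fixed vector with

$$\langle u_{k,\alpha},x^0\rangle=-(1+\theta_k)d_{k,\alpha},\qquad\langle v_{k,\alpha},x^0\rangle=-\eta(U^{\mathrm T}d_{k+1})_\alpha.$$

It exists by linear independence.

Put $z_{L+1}=0$. From (23) and $U^{\mathrm T}U=I$ we get

$$\eta Uy_{k-1}=(1+\theta_k)(d_k-z_k),\qquad \eta U^{\mathrm T}z_{k+1}=\eta U^{\mathrm T}d_{k+1}-(1-\theta_k)y_k.$$

Taking inner products in (24) therefore gives, in every state,

$$\langle u_{k,\alpha},x\rangle=-\theta_kz_{k,\alpha},\qquad\langle v_{k,\alpha},x\rangle=\theta_ky_{k,\alpha}.\tag{25}$$

We allow two operations.

- A *flip* moves one coordinate of $y_0$ linearly from $1$ to $-1$, or from $-1$ to $1$.
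- A *switch* changes $\sigma_{k,\alpha}$ at a moment when $z_{k,\alpha}=0$, possibly during a flip. It does not move $x$.

Finitely many such operations produce a continuous piecewise linear path. Between switches, the pair $(k,\alpha)$ contributes $\sqrt2\,z_{k,\alpha}'\,a^{\sigma}_{k,\alpha}$ to the velocity, where $\sigma=\sigma_{k,\alpha}$. By (23) and (25), $\langle a^\sigma_{k,\alpha},x\rangle=0$. Hence the layers $k\ge1$ do no work, and the work of one flip is

$$\theta_0\int_{-1}^1|y|\,dy\le1.\tag{26}$$

Moreover, (23) gives $\|z_k'\|\le\eta^k\|y_0'\|$, so $\sum_\alpha|z'_{k,\alpha}|\le m\eta^k\|y_0'\|$. Since $\eta\le1/5$ and $m\ge2$, the variation of one flip is at most

$$2\Bigl(1+\sqrt2\,m\sum_{k\ge1}\eta^k\Bigr)\le2m.\tag{27}$$

### B.4 Amplification

Define amplitudes by

$$\rho_0=1,\qquad\rho_k=c_k\sqrt m\,\Lambda\,\rho_{k-1}.$$

We say that layer $k$ is *at rest* if all coordinates of $y_k$ equal $\rho_k$.

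When layer $k-1$ is at rest, each coordinate $f_\alpha$ of $c_kUy_{k-1}$ lies in $[-\rho_k,\rho_k]$. Choose $d_{k,\alpha}=f_\alpha-\rho_k$ if $f_\alpha\ge0$, and $d_{k,\alpha}=f_\alpha+\rho_k$ otherwise. Then

$$|d_{k,\alpha}|\le\rho_k,\qquad\text{and}\qquad|z_{k,\alpha}|=\rho_k\ \text{ whenever layer }k-1\text{ is at rest}.\tag{28}$$

In particular, there is a state in which all layers are at rest.

**Lemma 2** *Let $0\le k\le L$. Suppose that the layers below $k$ are at rest or, if $k=0$, that all coordinates of $y_0$ are $\pm1$. Then any one group of $y_k$ can be brought to any prescribed value in $\{-\rho_k,\rho_k\}^m$ with at most $m(4m)^k$ flips and finitely many switches, none of them above layer $k$. At the end the lower layers are again at rest, and the other groups of $y_k$ have their initial values.*

*Proof* For $k=0$, flip the coordinates that have to change.

Let $k\ge1$, let $g'$ be the chosen group, and let $q$ be row $g'$ of $Q$. Apply the lemma to layer $k-1$ a total of $4m$ times, in four passes through the groups $1,\dots,m$ in increasing order:

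1. Set each group to $-\rho_{k-1}q$.
2. Set each group to $\rho_{k-1}q$.
3. Set each group to $-\rho_{k-1}q$.
4. Return each group to its rest value.

This takes at most $m(4m)^k$ flips.

After $i$ steps of the second pass, the groups $g\le i$ equal $\rho_{k-1}q$ and the others equal $-\rho_{k-1}q$. By (21) and the signs of $H$,

$$c_k(Uy_{k-1})_{(g',i)}=c_k\rho_{k-1}\sqrt m\sum_g|H_{ig}|=\rho_k.$$

After $i$ steps of the third pass, the same quantity equals $-\rho_k$. Since $|d_{k,(g',i)}|\le\rho_k$, the continuous function $z_{k,(g',i)}$ vanishes at some moment. At that moment we may give $\sigma_{k,(g',i)}$ either sign.

By (23), these switches affect neither $z_k$ nor the lower layers. They can therefore be made independently for $i=1,\dots,m$. After the fourth pass, $z_k$ has returned to its initial value, whose coordinates have modulus $\rho_k$ by (28). A suitable choice of the signs thus gives the prescribed value to group $g'$, and the other groups are unchanged. ∎

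### B.5 Conclusion

Start with all layers at rest, and use Lemma 2 to reverse one group of $y_L$. At the end, only these $m$ coefficients in (24) have changed. By (26) and (27), the path satisfies

$$\|x(1)-x(0)\|=2\sqrt m\,\rho_L,\qquad E\le m(4m)^L,\qquad V\le2m^2(4m)^L.$$

Let $\ell=\lceil4m^3(4m)^L/\beta\rceil$, and let $S$ be the least constant in (16) for the vectors (22). There are finitely many words of length at most $\ell$. For each of them, the quadratic form $\|x-T_wx\|^2$ vanishes on the kernel of the positive semidefinite form $\Delta_w$. Hence $S$ is finite and is attained.

Since $V/\sqrt{\beta\ell}\le\sqrt{m(4m)^L}$, Lemma 1 gives $2\sqrt m\,\rho_L\le4\sqrt{Sm(4m)^L}$. Using $c_k\ge\eta/2$ and (20), we conclude that

$$S\ge\frac{\rho_L^2}{4(4m)^L}\ge\frac14\left(\frac{\eta\Lambda}4\right)^{2L}\ge\frac N4.$$

Choose $w$ and $x$ with $|w|\le\ell$ and $\|x-T_wx\|^2=S\Delta_w(x)>0$. Keep only the training vectors that occur in $w$, and let $X$ be their span. Condition (3) is inherited by this subset, and $w$ is a round for it.

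Replacing $x$ by its orthogonal projection onto $X$ changes neither $x-T_wx$ nor $\Delta_w(x)$. For this nonzero $x\in X$ we have $S\Delta_w(x)\le4\|x\|^2$, and so

$$\|T_w|_X\|^2\ge1-\frac{16}N.$$

Now present $w$ and its reversal alternately. The matrix of the reversal is $T_w^{\mathrm T}$, so the product of the first $k$ rounds has norm $\|T_w|_X\|^k$ on $X$. For static learning from $W(0)=0$, the matrix $W_\infty$ is the orthogonal projector onto $X$. This proves (7). ∎

## Appendix C: Proof of Theorem 3

**Upper bounds.** Appendix A gives $\tau\le K^2/(\beta(1-\eta))$ for each of the three choices of $K$. For $\eta\le1/5$ it follows that

$$\log_4\tau\le\log_2K+1+\log_4(1/\beta).$$

Since $\gamma\le5\eta/2$, choice (ii) gives

$$\log_2K\le\frac{5\eta}{2\ln2}(1+\log_2\ell)\le1+6\eta\ln\ell.$$

Choice (iii) gives $\log_2K\le2+4pe^{-1/(8\eta)}$, because $\frac15\ln2>\frac18$. This proves (10).

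If $\eta=C/\ln p$, then $\gamma\log_2(2p)\to2C/\ln2$. Statement (a) therefore follows from choice (i).

**Lower bounds.** Theorem 2 with $k=1$ gives $\tau\ge N/16$ whenever its number of vectors and its round length do not exceed $p$ and $\ell$, respectively.

Let $Z$ denote the minimum in (9). If $Z<6$, then (9) follows from $\tau\ge1$. Otherwise put $L=\lfloor Z\rfloor-3\ge3$, and let $m$ be the least power of two with $m\ge e^{4\pi/\eta}$. Then $N\ge4^L>16$ and $4m\le8e^{4\pi/\eta}\le e^{13/\eta}$. Consequently,

$$(2L+1)m^2\le Ze^{26/\eta}\le p,\qquad\left\lceil\frac{4m^3(4m)^L}\beta\right\rceil\le\frac{(4m)^{L+3}}\beta\le\frac{e^{13Z/\eta}}\beta\le\ell.$$

Thus $\tau\ge4^{L-2}\ge4^{Z-6}$, which is (9).

For (b), fix $\delta>0$ with $4\pi(1+\delta)<C$. Let $m$ be the least power of two with $m\ge p^{2\pi(1+\delta)/C}$, and put $L=\lfloor p/(3m^2)\rfloor$. Then

$$N\ge(1+\delta)^{2L},\qquad L\ge\tfrac1{12}\,p^{1-4\pi(1+\delta)/C}-1.$$

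For large $p$ Theorem 2 applies and gives $\ln\tau\ge2L\ln(1+\delta)-\ln16$. Since $\delta$ can be taken arbitrarily small, (b) follows. ∎
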